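# On the Zero-Rate Secrecy Exponent of the Wire-tap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fastest exponential decay of the information leaked to the wire-tapper that reliable codes of positive rate can achieve, with no limit on the encoder's randomness. For every discrete memoryless wire-tap channel we show that, as the rate tends to zero, the optimal exponent tends to the optimal exponent for sending a single bit. The loss familiar from Berlekamp's zero-rate theorem for error exponents is therefore absent. When the main channel is noiseless and the wire-tapper's channel has two inputs or a square transition matrix, we evaluate the limit in single-letter form. For a noiseless main channel and a binary symmetric wire-tapper with crossover probability $p<1/2$, it equals $-2\log(1-2p)$, twice the best that linear codes achieve. The proof rests on a secret sharing scheme with one-bit shares, constant rate and exponentially small reconstruction error, which is perfectly private against any prescribed fraction, less than one, of the shares.

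## I. Introduction

In the wire-tap channel of Wyner [1], the symbols sent by Alice reach Bob through a discrete memoryless channel $\mathsf V:\mathcal X\to\mathcal Y$ and reach Eve through a second one, $\mathsf W:\mathcal X\to\mathcal Z$. Alice holds a message $U$, uniform on $\{1,\dots,M\}$, and transmits a sequence $\mathbf X\in\mathcal X^n$ drawn from a distribution that depends on $U$. Bob must recover $U$ from his output $\mathbf Y$, while Eve's output $\mathbf Z$ should reveal as little as possible. The rate of the code is $\frac1n\log M$ and its *leakage* is $I(U;\mathbf Z)$.

The largest rate at which the error probability and the leakage per symbol can both vanish was found in [1] and, for general channels, by Csiszár and Körner [2]. It is unchanged if the total leakage has to vanish [3]. Below it, the leakage can be made exponentially small in $n$ [4].

**Definition 1.** A number $E$ is a *secrecy exponent* at rate $R>0$ if some sequence of codes, one for each length $n$, has asymptotic rate at least $R$, vanishing error probability, and
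$$\liminf_{n\to\infty}-\tfrac1n\log I(U;\mathbf Z)\ge E .$$
The supremum of these numbers is $E(R)$. The same supremum for codes with two messages is $E_2$. The *zero-rate secrecy exponent* is
$$E(0^+)\triangleq\lim_{R\downarrow0}E(R)=\sup_{R>0}E(R).$$

This is the definition of Bastani Parizi and Telatar [6], optimized over the entropy rate $R'$ available to the encoder.

Lower bounds on $E(R)$ have mostly come from assigning a random sub-code of rate $R'$ to each message. Hayashi obtained such a bound in [4] and improved it by privacy amplification in [5]. Bastani Parizi and Telatar [6] derived the improved bound from i.i.d. codes alone and asked for non-trivial upper bounds. With Merhav, they later found the exact exponents of the i.i.d. and constant-composition ensembles [7]. All these exponents are at most $R'$, which in these constructions is below $\log|\mathcal X|$. Above the secrecy capacity, a strong converse exponent was recently characterized in [8].

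For error probability, the zero-rate problem was solved by Berlekamp [9]. A large code cannot keep all its codewords as far apart as two codewords can be, and on the binary symmetric channel the zero-rate exponent is half the two-message exponent.

The same loss appears to be unavoidable for secrecy. Suppose that Bob's channel is binary and noiseless. One bit can then be hidden in the parity of all $n$ symbols. If many bits are hidden in parities, however, some sum of them involves only about $n/2$ symbols. Non-linear encoding does not remove this threshold as long as decoding is error-free, by Friedman's argument [11] for the bit extraction problem of [10].

In this paper we show that the loss disappears once a small decoding error is permitted, as it is in Definition 1. We prove that $E(0^+)=E_2$ for every wire-tap channel. We also give a single-letter upper bound that is valid at all rates. It equals $E(0^+)$ when $\mathsf V$ is noiseless and $\mathsf W$ has two inputs or a square matrix.

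The main tool is a new secret sharing scheme with one-bit shares. The closest earlier schemes known to us are of two kinds. Lin et al. [12] share long secrets with binary shares and imperfect privacy, whereas our argument needs perfect privacy. Bogdanov et al. [13] study perfect privacy with imperfect reconstruction, through approximate degree, for a secret of one bit. Our construction uses approximate resilience in the sense of [14], the squaring of a truncated Fourier series as in [15], and Valiant's amplification map [16].

## II. Notation

Logarithms are natural and alphabets are finite. We assume that $\mathsf V$ has positive capacity and that every $z\in\mathcal Z$ can occur. A channel is a matrix with rows indexed by its inputs, so that a signed measure $v$ on $\mathcal X$ has image $v\mathsf W$. We write $\|v\|_1=\sum_x|v(x)|$ and $[k]=\{1,\dots,k\}$.

For two distributions $P_+,P_-$ on a finite set, let
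$$\bar P=\frac{P_++P_-}{2},\qquad \theta=\frac{P_+-P_-}{P_++P_-},\qquad \eta(P_+,P_-)=\sum\bar P\,\theta^2,$$
with $\theta=0$ off the support of $\bar P$. Then $P_\pm=\bar P(1\pm\theta)$ and $\sum\bar P\theta=0$. The function $\frac12[(1+t)\log(1+t)+(1-t)\log(1-t)]$ lies between $t^2/2$ and $t^2$ on $[-1,1]$. Hence the mutual information $I$ between a uniform sign and a sample from the corresponding $P_\pm$ satisfies
$$\eta/2\le I\le\eta. \tag{1}$$

On a cube $\{\pm1\}^k$, the symbol $\mathbb E$ denotes the uniform average, and distributions are identified with their densities. We put $\chi_S(x)=\prod_{j\in S}x_j$ and $\hat f(S)=\mathbb E[f\chi_S]$. The full parity $\chi_{[k]}$ is denoted by $\chi$.

Given an interval $\mathcal I\subseteq[0,1]$, we say that $f$ is *$\epsilon$-close to $\mathcal I$* if there is a real function $p$ with
$$\mathbb E|f-p|\le\epsilon,\qquad \hat p(S)=0\ \text{ unless }\ |S|/k\in\mathcal I .$$
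We call $p$ an *approximant* of $f$. A *Boolean* function is one with values $\pm1$.

## III. Results

**Theorem 1.** *For every discrete memoryless wire-tap channel,*
$$E(0^+)=E_2 .$$
*Moreover, for every $0<E<E_2$ there is a sequence of codes of positive rate whose maximal error probability decays exponentially and for which $I(U;\mathbf Z)\le e^{-nE}$, for all large $n$ and every message distribution.*

To evaluate the exponent, suppose that the rows of $\mathsf W$ are linearly independent. Let $B$ range over the real $\mathcal Z\times\mathcal X$ matrices for which $\mathsf WB$ is the identity. Let $h$ range over maps from $\mathcal X$ to unit vectors of $\mathbb R^{|\mathcal X|}$, and $P$ over distributions on $\mathcal X$. Define
$$\Lambda(P,h,B)\triangleq\sum_z(P\mathsf W)(z)\,\Bigl\|\sum_xB(z,x)h(x)\Bigr\|_2^2 ,$$
which is the second moment of an unbiased estimate of $h(X)$ from $Z$. Set
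$$\underline\Lambda\triangleq\sup_{P,h}\inf_B\Lambda,\qquad \overline\Lambda\triangleq\inf_B\sup_{P,h}\Lambda .$$

**Theorem 2.** *Let the rows of $\mathsf W$ be linearly independent.*

1. *For every $\mathsf V$ and every $R>0$, $E(R)\le\log\overline\Lambda$.*
2. *If $\mathsf V$ is noiseless, $E(0^+)\ge\log\underline\Lambda$.*
3. *If $|\mathcal Z|=|\mathcal X|$ or $|\mathcal X|=2$, then $\underline\Lambda=\overline\Lambda$. For $|\mathcal X|=2$ the common value is*
$$\inf_{s:\ \mathsf Ws=(1,-1)^{\mathsf T}}\ \max_x\sum_z\mathsf W(z|x)s(z)^2 . \tag{2}$$

*Remark.* If the rows are dependent and $\mathsf V$ is noiseless, then $E(0^+)=\infty$. The normalized positive and negative parts of a non-zero $v$ with $v\mathsf W=0$ carry one bit per channel use without leakage (cf. [18]).

Call a binary-input channel *symmetric* if a permutation of its outputs exchanges its two rows. Call a code over $\mathcal X=\{0,1\}$ *linear* if its message is a uniform binary vector that equals a fixed linear function of $\mathbf X$ modulo 2. The encoder may otherwise be arbitrary. Wyner's coset codes are linear in this sense.

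**Corollary 3.** *Let $\mathsf V$ be noiseless and let $\mathsf W$ be binary-input and symmetric, with $\eta=\eta(\mathsf W(\cdot|0),\mathsf W(\cdot|1))>0$. Then*
$$E(0^+)=\log(1/\eta),$$
*while the zero-rate secrecy exponent of linear codes is $\frac12\log(1/\eta)$.*

For crossover probability $p$ we have $\eta=(1-2p)^2$, and for erasure probability $p$ we have $\eta=1-p$. At crossover probability $0.4$, for instance, the optimal exponent is $3.22$ nats. Linear codes reach $1.61$, and the exponents of [4]–[7] are at most $\log2\approx0.69$.

Theorem 2 and Corollary 3 are proved in Appendices A and B. Appendix C treats leakage measured in variational distance, where a noiseless $\mathsf V$ gives a single-letter formula for every $\mathsf W$.

## IV. Proof of Theorem 1

The inequality $E(R)\le E_2$ follows by expurgation. Take a code with $M\ge6$, error probability $P_{\rm e}$ and leakage $I$. By Markov's inequality, at least $M/3$ messages have both conditional error probability at most $3P_{\rm e}$ and $D(P_{\mathbf Z|U=u}\|P_{\mathbf Z})\le3I$. Any two of them form a code with error probability at most $3P_{\rm e}$ and leakage at most $3I$.

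The other direction depends on the following secret sharing scheme.

**Lemma 4.** *For every $\delta\in(0,1)$ there are $\rho,\gamma,\epsilon_0>0$ and an integer $k$ with the following property. For every large multiple $N$ of $k$ there are $M\ge e^{\rho N}$ distributions $\lambda_u$ on $\{\pm1\}^N$ and a decoder such that:*

1. *$\hat\lambda_u(S)$ does not depend on $u$ whenever $|S|<(1-\delta)N$;*
2. *if a sample from $\lambda_u$ passes through a binary memoryless channel whose crossover probabilities are at most $\epsilon_0$, the decoder returns $u$ with probability at least $1-e^{-\gamma N}$.*

We call the coordinates of the sample *shares*. Property 1 says that any set of fewer than $(1-\delta)N$ shares is independent of $u$.

Assume the lemma for now. We may suppose $E_2>0$. Fix $0<E'<E_2$ and $\delta\in(0,1)$. For every large $n_0$ there is a two-message code of length $n_0$ with conditional error probabilities at most $\epsilon_0$ and leakage at most $e^{-n_0E'}$. Let $P_\pm$ be Eve's output distributions under this code. By (1),
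$$\eta\triangleq\eta(P_+,P_-)\le2e^{-n_0E'}.$$

To send $u$, Alice draws $N$ shares from the density
$$\lambda'_u=(1-2^{-N})\lambda_u+2^{-N}$$
and transmits each share with an independent use of the two-message code. Bob decodes the shares and applies the decoder of Lemma 4. His error probability is at most $e^{-\gamma N}+2^{-N}$.

Write $\theta_S=\prod_{j\in S}\theta(\mathbf z_j)$, where $\mathbf z_j$ is Eve's $j$th block. Her output distribution is
$$P_u=\bar P^{N}\sum_{S\subseteq[N]}\hat\lambda'_u(S)\,\theta_S ,$$
and the uniform component of $\lambda_u'$ gives $P_u\ge2^{-N}\bar P^N$. Under $\bar P^N$ the functions $\theta_S$ are orthogonal, with second moments $\eta^{|S|}$. Bounding divergence by chi-square divergence and using $\eta\le1$, we find for all $u$
$$
\begin{aligned}
D(P_u\|P_1)&\le2^N\sum_{|S|\ge(1-\delta)N}\bigl(\hat\lambda'_u(S)-\hat\lambda'_1(S)\bigr)^2\eta^{|S|}\\
&\le4^{N+1}\eta^{(1-\delta)N}\le4\cdot8^N e^{-(1-\delta)n_0NE'} .
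\end{aligned}\tag{3}
$$

For every message distribution, $I(U;\mathbf Z)\le\max_uD(P_u\|P_1)$. The code has length $n=n_0N$, and other lengths are reached by appending a bounded number of fixed symbols. Letting $N\to\infty$ gives
$$E(\rho/n_0)\ge(1-\delta)E'-\frac{\log8}{n_0}.$$
Since $n_0$ can be arbitrarily large, and $\delta$ and $E'$ are arbitrary, Theorem 1 follows. ∎

The rest of this section proves Lemma 4. The central step is to construct a Boolean function that is close both to a polynomial of very low degree and to one whose monomials all have nearly full degree. Orthogonality rules this out in mean square, but not in mean absolute value. We begin with a rule for composing approximants.

**Lemma 5.** *Let $F,p$ be real functions on $\{\pm1\}^k$ with $\mathbb E|F-p|\le\epsilon$, where $\epsilon>0$. There is $\xi>0$, depending only on $k$, $p$ and $\epsilon$, for which the following holds for every $\ell$. Let $\phi,\psi$ be Boolean and $q_0,q_1$ real on $\{\pm1\}^\ell$, with*
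$$|\mathbb E\phi|\le\xi,\qquad\mathbb E|\psi-q_0|\le\xi,\qquad\mathbb E|\psi\phi-q_1|\le\xi .$$
*For blocks $x^1,\dots,x^k\in\{\pm1\}^\ell$ define*
$$G=F\bigl(\phi(x^1),\dots,\phi(x^k)\bigr)\prod_{j=1}^k\psi(x^j),$$
$$\tilde G=\sum_{T\subseteq[k]}\hat p(T)\prod_{j\in T}q_1(x^j)\prod_{j\notin T}q_0(x^j). \tag{4}$$
*Then $\mathbb E|G-\tilde G|\le2\epsilon$.*

*Proof.* The vector $(\phi(x^j))_j$ has density at most $(1+\xi)^k$. Replacing $F$ by $p$ in $G$ therefore causes a mean error of at most $(1+\xi)^k\epsilon$.

The resulting function is (4) with $\psi\phi$ and $\psi$ in place of $q_1$ and $q_0$. Write each $q_i$ as the corresponding Boolean function plus an error, and expand. Since the blocks are independent, each product changes by at most $(1+\xi)^k-1$ in mean absolute value. Thus
$$\mathbb E|G-\tilde G|\le(1+\xi)^k\epsilon+\bigl((1+\xi)^k-1\bigr)\sum_T|\hat p(T)|,$$
which is at most $2\epsilon$ for small $\xi$. ∎

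The factors in each term of (4) involve disjoint variables, so the degrees of their monomials add.

**Lemma 6.** *For every $\sigma\in(0,1)$ and $\epsilon>0$ there is a Boolean function that is $\epsilon$-close to both $[0,1-\sigma]$ and $[\sigma,1]$.*

*Proof.* Call $(a,b)\in(0,1)^2$ *attainable* if, for every $\epsilon>0$, some Boolean function is $\epsilon$-close to both $[0,a]$ and $[b,1]$.

*Step 1: $(0.3,0.7)$ is attainable.* Let $w(x)$ count the coordinates of $x\in\{\pm1\}^k$ that equal $-1$, and put
$$g=e^{i\pi w/4}=\prod_{j=1}^k(\alpha+\beta x_j),\qquad\alpha=\frac{1+e^{i\pi/4}}2,\quad\beta=\frac{1-e^{i\pi/4}}2 .$$
We have $|\alpha|^2+|\beta|^2=1$. Under the weights $|\hat g(S)|^2$, the size $|S|$ is therefore binomial with parameter $|\beta|^2=\sin^2(\pi/8)<0.15$.

Let $g_0$ be the part of $g$ of degree at most $0.15k$. Parseval's identity and the law of large numbers give $\mathbb E|g-g_0|^2\to0$ as $k\to\infty$. Since $g^2=i^w$ and $\mathbb E|g+g_0|^2\le4$, the Cauchy–Schwarz inequality gives
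$$\mathbb E|i^w-g_0^2|\le2\bigl(\mathbb E|g-g_0|^2\bigr)^{1/2}\to0 .$$
The function $g_0^2$ has degree at most $0.3k$. Now
$$f=\operatorname{Re}i^w+\operatorname{Im}i^w$$
is Boolean, and $\chi f=\operatorname{Re}i^w-\operatorname{Im}i^w$. For large $k$, both $f$ and $\chi f$ are thus $\epsilon$-close to $[0,0.3]$. Multiplication by $\chi$ replaces each set $S$ by its complement, so $f$ is also $\epsilon$-close to $[0.7,1]$.

*Step 2: if $(a,b)$ is attainable, so is $(1-b,1-a)$.* Multiply the function and both approximants by $\chi$.

*Step 3: if $(a,b)$ is attainable, so is $(a^2,b^2)$.* Choose $F$ on $k$ variables for the pair $(a,b)$ with error $\epsilon/2$. Take $\xi$ from Lemma 5, small enough for both approximants of $F$. Then choose $\phi$ on $\ell$ variables for the pair $(a,b)$ with error $\xi$. Its high-degree approximant has mean zero, so $|\mathbb E\phi|\le\xi$.

Apply Lemma 5 with $\psi=q_0=1$. If $p$ and $q_1$ are the two low-degree approximants, all monomials of (4) have degree at most $a^2k\ell$. If they are the two high-degree approximants, all have degree at least $b^2k\ell$. The Boolean function $G$ is the same in both cases.

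*Step 4: iteration.* Applying Steps 3, 2, 3, 2 in this order takes $(a,b)$ to $(\varphi(a),\varphi(b))$, where $\varphi(t)=1-(1-t^2)^2$. This map is increasing on $[0,1]$ and satisfies
$$\varphi(t)-t=t(1-t)(t^2+t-1).$$
Its only fixed point in $(0,1)$ is $(\sqrt5-1)/2$, which lies between $0.3$ and $0.7$. The iterates of $0.3$ therefore tend to $0$, and those of $0.7$ tend to $1$. ∎

We next obtain many bits, all of whose parities are close to having nearly full degree.

**Lemma 7.** *For all $m\ge1$, $\tau\in(0,1)$ and $\epsilon>0$ there are Boolean functions $\phi_1,\dots,\phi_m$ on a common cube such that $\phi_A\triangleq\prod_{i\in A}\phi_i$ is $\epsilon$-close to $[\tau,1]$ for every non-empty $A\subseteq[m]$.*

*Proof.* For $m=1$ take $\phi_1=\chi$. Suppose that the claim holds for $m$, with all parameters, and let $\sigma=\sqrt\tau$.

By Lemma 6, choose a Boolean $F$ on $k$ variables with approximants $p_{\rm low}$ for $[0,1-\sigma]$ and $p_{\rm high}$ for $[\sigma,1]$, each with error at most $\epsilon/2$. Take $\xi$ from Lemma 5, small enough for these two approximants and for the constant function $1$.

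The induction hypothesis, with parameters $\sigma$ and $\xi$, gives $\phi_1,\dots,\phi_m$ on $\ell$ variables and approximants $q_A$. Put $\phi_\emptyset=q_\emptyset=1$. Since $q_{\{1\}}$ has mean zero, $|\mathbb E\phi_1|\le\xi$. On $k\ell$ variables define
$$\Phi_i=\prod_{j=1}^k\phi_i(x^j)\quad(i\le m),\qquad\Phi_{m+1}=F\bigl(\phi_1(x^1),\dots,\phi_1(x^k)\bigr).$$

For $A\subseteq[m]$, apply Lemma 5 with $\phi=\phi_1$, $\psi=\phi_A$, $q_0=q_A$ and $q_1=q_{A\triangle\{1\}}$. There are three kinds of non-empty product.

- For $\Phi_A$ with $A\ne\emptyset$, use the constant $1$ as the outer function and as its approximant. All $k$ factors in (4) are $q_A$.
- For $\Phi_{m+1}$, where $A=\emptyset$, use $p_{\rm high}$. Each term has at least $\sigma k$ factors $q_{\{1\}}$.
- For $\Phi_A\Phi_{m+1}$ with $A\ne\emptyset$, use $p_{\rm low}$. Each term has at least $\sigma k$ indices outside $T$, and hence that many factors $q_A$.

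In each case the error is at most $\epsilon$, and every monomial has degree at least $\sigma k\cdot\sigma\ell=\tau k\ell$. ∎

*Proof of Lemma 4.* Let $\tau=\sqrt{1-\delta}$ and choose $q=2^m$ with $\tau<1-1/q$. We concatenate an outer scheme over $\mathbb F_q$ with an inner scheme obtained from Lemma 7.

*The outer scheme.* With $H_q$ the $q$-ary entropy function, fix
$$H_q(\tau)<r_0<r_1<1$$
and $\Delta\in(0,1-1/q)$ with $H_q(\Delta)<1-r_1$. We use the Gilbert–Varshamov bound in the following form. For $t<1-1/q$, a uniformly random subspace of $\mathbb F_q^L$ whose limiting rate is below $1-H_q(t)$ has minimum distance at least $tL$ with probability tending to one.

Apply this to a uniformly random nested pair $\mathcal C_0\subset\mathcal C_1$ of dimensions $\lfloor r_0L\rfloor$ and $\lfloor r_1L\rfloor$. For all large $L$ we obtain a pair in which $\mathcal C_0^\perp$ has distance at least $\tau L$ and $\mathcal C_1$ has distance at least $\Delta L$.

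The messages are the cosets of $\mathcal C_0$ in $\mathcal C_1$, and a message is encoded as a uniform word $(c_1,\dots,c_L)$ of its coset. By the dual distance, any fewer than $\tau L$ of these symbols are jointly uniform, whatever the message.

*The inner scheme.* Identify $\mathbb F_q$ with $\{\pm1\}^m$. Take $\boldsymbol\phi=(\phi_1,\dots,\phi_m)$ on $\{\pm1\}^k$ from Lemma 7, with parameter $\tau$, error $\epsilon=\Delta/(16q)$ and approximants $q_A$. Let
$$b=\sum_{A\ne\emptyset}|\phi_A-q_A| ,$$
so that $\mathbb Eb\le\Delta/16$. For $c\in\{\pm1\}^m$ define
$$\nu_c=\frac{1+\sum_{A\ne\emptyset}\chi_A(c)\,q_A+b}{1+\mathbb Eb}. \tag{5}$$

We have the identity
$$1+\sum_{A\neq\emptyset}\chi_A(c)\phi_A=q\,\mathbb 1\{\boldsymbol\phi=c\}.$$
The numerator of (5) therefore lies between $q\mathbb 1\{\boldsymbol\phi=c\}$ and $q\mathbb 1\{\boldsymbol\phi=c\}+2b$. Each $q_A$ has mean zero, so $\nu_c$ is a probability density. Under $\nu_c$, the probability that $\boldsymbol\phi\ne c$ is at most $2\mathbb Eb\le\Delta/8$. Finally, $b$ does not depend on $c$, so neither does $\hat\nu_c(S)$ for $|S|<\tau k$.

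*The concatenation.* Let $N=kL$. Given the outer word, draw the blocks of $k$ shares independently, the $j$th from $\nu_{c_j}$. This defines $\lambda_u$. For large $L$ the number of messages is at least $e^{\rho N}$, with $\rho=(r_1-r_0)(\log q)/(2k)$.

If $S$ meets block $j$ in $S_j$, then $\hat\lambda_u(S)$ is the average of $\prod_j\hat\nu_{c_j}(S_j)$ over the coset $u$. When $|S|<\tau^2N$, fewer than $\tau L$ blocks have $|S_j|\ge\tau k$. Only the factors of those blocks can depend on the outer word, and their symbols are jointly uniform for every $u$. This proves property 1.

For property 2, set $\epsilon_0=\Delta/(8k)$. The decoder applies $\boldsymbol\phi$ to each received block and then finds the nearest word of $\mathcal C_1$. Given the outer word, the symbols are in error independently, each with probability at most $\Delta/8+k\epsilon_0=\Delta/4$. Decoding can fail only if at least $\Delta L/2$ symbols are wrong. By Hoeffding's inequality this has probability at most $e^{-L\Delta^2/8}$, so we may take $\gamma=\Delta^2/(8k)$. ∎

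## V. Discussion

The decoding error in Lemma 4 is indispensable, as the argument of [11] shows. Suppose that $\lambda_1,\dots,\lambda_M$ have disjoint supports and the same coefficients for $|S|<t$. Let $\bar\lambda$ be their average. Let $\mathcal A$ be the adjacency operator of $\{\pm1\}^N$, which has non-negative entries and eigenvalue $N-2|S|$ on $\chi_S$. Then
$$(N-2t)(M-1)\,\mathbb E\bar\lambda^2\ \ge\ \frac1M\sum_u\mathbb E\bigl[(\lambda_u-\bar\lambda)\mathcal A(\lambda_u-\bar\lambda)\bigr]\ \ge\ -N\,\mathbb E\bar\lambda^2 .$$
Hence $t\le NM/(2(M-1))$, which tends to $N/2$ as $M$ grows. The densities (5) escape this bound because $b$ is small in mean but need not be small in mean square. The rare transmissions that Bob cannot decode cancel the low-order statistics of those that he can.

The gain over linear codes survives some noise in Bob's channel. The proof of Theorem 1 uses one two-message code of fixed length, whose error probability is continuous in $\mathsf V$. Under the assumptions of Theorem 2(3), $E(0^+)$ therefore tends to $\log\overline\Lambda$ as $\mathsf V$ tends to the identity. The bound on linear codes in Appendix B holds for every $\mathsf V$.

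Several questions remain. We have not evaluated $E_2$ for a general noisy main channel. Even for a noiseless one, the bounds of Theorem 2 need not determine it when $2<|\mathcal X|<|\mathcal Z|$. Finally, the rates produced by our construction are very small, and it would be useful to know how quickly $E(R)$ approaches $E_2$.

## Appendix A: Proof of Theorem 2

By Theorem 1, it suffices to bound $E_2$.

### A. The Upper Bound

Fix $B$ and let
$$K_x=B^{\mathsf T}\operatorname{diag}(\mathsf W(\cdot|x))B\succeq0 .$$
If $G$ is the Gram matrix of $h$, then $\Lambda(P,h,B)=\sum_xP(x)\operatorname{tr}(GK_x)$. Semidefinite duality, with both programs strictly feasible, gives
$$\max\{\operatorname{tr}(GK_x):G\succeq0,\ G\text{ has unit diagonal}\}=\min\{\operatorname{tr}D:D\text{ diagonal},\ D\succeq K_x\}.$$
Hence there are diagonal matrices $D_x\succeq K_x$ with
$$\operatorname{tr}D_x\le\Lambda_B\triangleq\sup_{P,h}\Lambda(P,h,B).$$

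Take a code of length $n$ with messages $\pm1$ and output distributions $P_\pm$ at Eve. Let $f(\mathbf x)\in[-1,1]$ be the expected value of Bob's decision when $\mathbf x$ is sent, and put $g=B^{\otimes n}f$. Then $\mathsf W^{\otimes n}g=f$, so that $\sum\bar P\theta g=1-2P_{\rm e}$. For every $\mathbf x$,
$$\sum_{\mathbf z}\mathsf W^{\otimes n}(\mathbf z|\mathbf x)g(\mathbf z)^2=f^{\mathsf T}\Bigl(\bigotimes_iK_{x_i}\Bigr)f\le f^{\mathsf T}\Bigl(\bigotimes_iD_{x_i}\Bigr)f\le\Lambda_B^n .$$
The Cauchy–Schwarz inequality and (1) now give
$$(1-2P_{\rm e})^2\le\eta(P_+,P_-)\sum\bar Pg^2\le2I(U;\mathbf Z)\,\Lambda_B^n . \tag{6}$$
Thus $E_2\le\log\Lambda_B$ for every $B$.

### B. The Lower Bound

Fix $P$ and $h$. Since $\Lambda$ is non-negative and linear in $P$, mixing $P$ with a fraction $t$ of the uniform distribution leaves $\inf_B\Lambda$ at least $1-t$ times its value. We may therefore assume that $Q=P\mathsf W$ is positive.

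The matrix $J=\mathsf W\operatorname{diag}(Q)^{-1}\mathsf W^{\mathsf T}$ is positive definite. Let $H$ have rows $h(x)$. The choice $B=\operatorname{diag}(Q)^{-1}\mathsf W^{\mathsf T}J^{-1}$ shows that
$$\inf_B\Lambda(P,h,B)\le\kappa\triangleq\operatorname{tr}(H^{\mathsf T}J^{-1}H).$$
It is enough to prove $E_2\ge\log\kappa$.

Let $C=J^{-1}H$ have rows $c(x)$. Because the $h(x)$ are unit vectors,
$$\sum_x\|c(x)\|_2\ge\operatorname{tr}(H^{\mathsf T}C)=\kappa,\qquad\operatorname{tr}(C^{\mathsf T}JC)=\kappa .$$
We pass from vectors to scalars by Gaussian projection, as in [17]. Let $v=C^{\otimes n}\zeta$, where $\zeta$ is a standard Gaussian vector. The mean of $\|v\|_1$ is at least $\sqrt{2/\pi}\,\kappa^n$, and the mean of $v^{\mathsf T}J^{\otimes n}v$ is $\kappa^n$. By Jensen's inequality,
$$\|v\|_1^2-\tfrac2\pi\kappa^n\,v^{\mathsf T}J^{\otimes n}v$$
has non-negative mean. Since $v\neq0$ almost surely, some realization, after normalization, satisfies
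$$\|v\|_1=1,\qquad v^{\mathsf T}J^{\otimes n}v\le\tfrac\pi2\kappa^{-n}.$$

Let $d$ be the difference of two distinct point masses on $\mathcal X$, and set $v'=v\otimes d$. Its positive and negative parts $v'_\pm$ are distributions on $\mathcal X^{n+1}$ with disjoint supports. Encode the two messages by
$$(1-\tfrac1n)v'_\pm+\tfrac1nP^{n+1}.$$
Over the noiseless channel the error probability is at most $1/n$. Eve's average output distribution is at least $Q^{n+1}/n$, so (1) gives
$$I(U;\mathbf Z)\le\frac n4\,v'^{\mathsf T}J^{\otimes(n+1)}v'=O(n\kappa^{-n}).$$
Hence $E_2\ge\log\kappa$.

### C. Equality of the Bounds

Always $\underline\Lambda\le\overline\Lambda$. If $\mathsf W$ is square, $B=\mathsf W^{-1}$ is the only choice, so the two are equal.

Let $\mathcal X=\{0,1\}$ and denote (2) by $\Lambda^*$. For a feasible $s$, let $B$ have columns $(1+s)/2$ and $(1-s)/2$. The resulting estimate is
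$$\tfrac12\bigl(h(0)+h(1)\bigr)+s(z)\cdot\tfrac12\bigl(h(0)-h(1)\bigr).$$
The two vectors here are orthogonal, and their squared norms sum to one. Under either input, the second moment of the estimate is therefore a convex combination of $1$ and the second moment of $s$, which is at least $1$. Hence $\overline\Lambda\le\Lambda^*$.

Conversely, take $h(1)=-h(0)$. Every $B$ gives a feasible $s=B(1,-1)^{\mathsf T}$, so
$$\underline\Lambda\ge\sup_P\inf_s\sum_z(P\mathsf W)(z)s(z)^2=\Lambda^* .$$
The equality is the minimax theorem, since the sum is convex in $s$ and linear in $P$, and $P$ ranges over a compact convex set. ∎

## Appendix B: Proof of Corollary 3

Form $\bar P$ and $\theta$ from the two rows of $\mathsf W$. The function $s=\theta/\eta$ is feasible in (2), and by symmetry its second moment is $1/\eta$ under both inputs. Every feasible $s$ satisfies $\sum\bar P\theta s=1$, and so $\sum\bar Ps^2\ge1/\eta$ by the Cauchy–Schwarz inequality. Thus (2) equals $1/\eta$, which proves the first claim.

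Now let $U=\Gamma\mathbf X$ modulo 2, where $\Gamma$ has $m$ rows. Averaging over the non-zero combinations of the rows shows that one of them has support $S$ with
$$|S|\le n\,\frac{2^{m-1}}{2^m-1}.$$
The parity of $\mathbf X$ on $S$ is a uniform bit determined by $U$. Its $\pm1$ value has the unbiased estimate $g=\prod_{i\in S}\theta(z_i)/\eta$, whose second moment is $\eta^{-|S|}$. As in (6),
$$I(U;\mathbf Z)\ge\tfrac12\eta^{|S|}.$$
At positive rate $m\to\infty$, so the exponent is at most $\frac12\log(1/\eta)$.

To approach this value, let $\mathbf X$ be uniform on the coset $\{\mathbf x:\Gamma\mathbf x=u\}$, and let $d$ be the minimum distance of the row space of $\Gamma$. The orthogonal expansion used in (3) gives
$$D(P_{\mathbf Z|U=u}\|\bar P^n)\le2^m\eta^{d}.$$
By the Gilbert–Varshamov bound, $d/n$ can be taken arbitrarily close to $1/2$ as the rate tends to zero. ∎

## Appendix C: Variational Distance

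**Proposition 8.** *Measure leakage by $\frac1M\sum_u\|P_{\mathbf Z|U=u}-P_{\mathbf Z}\|_1$ in Definition 1. Then $E(0^+)=E_2$ still holds for every wire-tap channel. If $\mathsf V$ is noiseless, then for every $\mathsf W$*
$$E(0^+)=-\log\omega,\qquad\omega\triangleq\min_{\|v\|_1=1}\|v\mathsf W\|_1,$$
*where $v$ ranges over signed measures on $\mathcal X$.*

*Proof.* The expurgation step carries over by the triangle inequality. A two-message code has leakage $t=\sum\bar P|\theta|\le1$. In place of (3), the expansion of $P_u$ gives
$$\|P_u-P_{u'}\|_1\le2^{N+1}t^{(1-\delta)N}$$
for all $u,u'$. The remainder of Section IV is unchanged, so $E(0^+)=E_2$.

Applying the definition of $\omega$ to one coordinate at a time, with the others fixed, shows that $\|v\mathsf W^{\otimes n}\|_1\ge\omega^n\|v\|_1$ for every signed measure $v$ on $\mathcal X^n$. The two input distributions of a code with error probability $P_{\rm e}$ are at distance at least $2(1-2P_{\rm e})$. Its leakage is therefore at least $(1-2P_{\rm e})\omega^n$.

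Conversely, let $v$ attain $\omega$, and let $d$ be the difference of two distinct point masses. Over the noiseless channel, the positive and negative parts of $v^{\otimes n}\otimes d$ form an error-free code of length $n+1$ with leakage at most $\omega^n$. ∎
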